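# Fair Matrix Factorisation Is Minimax Optimal under Sparse Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair ranking methods with guarantees usually need the true preferences of all user–item pairs. Scalable methods work from sparse feedback, but control only a surrogate of exposure. This study determines what can be guaranteed from sparse feedback, for *every* preference model. We associate a combinatorial constant $\Gamma$ with each model. With about $n$ users and items, the minimax regret of exposure-fair top-$K$ recommendation converges to exactly $\Gamma$ whenever the feedback budget $N$ satisfies $n\ll N\ll n^{3/2}$. The exponent $3/2$ is sharp, and no subquadratic budget reduces the regret below $2\Gamma/3$. One matrix factorisation method attains $\Gamma$ in almost linear time, without knowing the model or the examination probabilities. It also gives two-sided welfare and envy guarantees for the true preferences. For rank-$d$ preferences, $\Gamma=0$, and the minimax regret under equal exposure with $k$ observations per user is of order $\min(1,d/\sqrt k)$. Without fairness, even rank two requires a quadratic budget.

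**Keywords:** recommender systems; collaborative filtering; fairness; minimax regret

## 1 Introduction

A recommender system has to satisfy its users and distribute exposure among its items. It has to do so after observing very few of the $nm$ pairs formed by $n$ users and $m$ items, and ideally without enumerating those pairs. Matrix factorisation (MF), notably implicit alternating least squares (iALS) [10], meets the computational requirement because its cost grows with the number of observed interactions.

Togashi and Abe [20] brought item fairness into this regime with fiADMM. They identified two obstacles to using earlier fair ranking methods. Those methods need a dense preference matrix, and their guarantees assume that preferences and examination probabilities are known. To obtain scalability, fiADMM regularises average predicted scores and gives up guarantees such as envy-freeness and Lorenz efficiency. This leaves open how much must be given up.

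We answer this question exactly in the large-system limit. A preference model can be any class of bounded matrices closed under selecting users and items. We compare a learner with an oracle that knows all preferences and obeys the same exposure constraint. The unavoidable loss is a constant $\Gamma$, the model's *niche gap*. It measures how far individually matched items can stand out from a background that conceals the matching. For $m\asymp n$ and a feedback budget $N$, our main result (Theorem 2) is as follows.

| Feedback budget | Limiting minimax regret |
|---|---|
| $n\ll N\ll n^{3/2}$ | exactly $\Gamma$ |
| $n\ll N\ll n^{2}$ | between $2\Gamma/3$ and $\Gamma$ |
| $n^{3/2}\sqrt{\log n}\ll N\ll n^2$ | strictly below $\Gamma$ for some model |

The lower bounds allow unlimited computation. The upper bound is attained by MF followed by a coupling step whose size does not grow with the system at any fixed accuracy. Consequently, **if any method can learn near-optimal fair rankings from subquadratic feedback, MF can do so from linear feedback in near-linear time.**

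## 2 Preliminary

### 2.1 Matrix Factorisation of Sparse Feedback

Let $S\in[0,1]^{n\times m}$ be the unknown preference matrix. Each user encounters each item with a known probability $p$, so the feedback matrix has independent entries $R_{ij}\sim\mathrm{Bernoulli}(pS_{ij})$. We write
$$N=pnm,\qquad k=p\min(n,m),\qquad \|B\|_{\rm n}=\|B\|_2/\sqrt{nm},$$
where $\|\cdot\|_2$ is the spectral norm. The number of interactions is $\mathrm{nz}(R)$. We use two published results.

**Concentration** [13, Theorem 2.1]. Consider a graph on $v$ vertices with independent edges, each of probability at most $\Delta/v$. With probability at least $1-1/v$, the following holds. If deleting the edges at any set of at most $10v/\Delta$ vertices leaves maximum degree $\Delta'$, then the remaining adjacency matrix is within $O(\sqrt\Delta+\sqrt{\Delta'})$ of the original expectation in spectral norm.

Set $\Delta=p(n+m)$. Let $A$ be $R/p$ after zeroing every row and column with more than $2\Delta$ interactions. Each row or column is selected with probability at most $e^{-\Delta/3}$. Markov's inequality and the cited result give, with probability at least $1-1/k$,
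$$\|A-S\|_{\rm n}=O(k^{-1/2}).\tag{1}$$

**Factorisation** [9, Theorem 1.2]. Let $2\le D\le\min(n,m)/2$, and let $U_0\in\mathbb R^{n\times2D}$ be standard Gaussian. If $V$ is an orthonormal basis for the range of $(A^\top A)^tA^\top U_0$, then
$$\mathbb E\|A-AVV^\top\|_2\le\Big(1+4\sqrt{\tfrac{2\min(n,m)}{D-1}}\Big)^{1/(2t+1)}\sigma_{D+1}(A).\tag{2}$$
We take $t=\lceil\log(n+m)\rceil$, which makes the prefactor $O(1)$. This subspace iteration is alternating least squares (ALS) for the loss $\|A-UV^\top\|_F^2$.

### 2.2 Estimation Issue in Fair Ranking

Post-processing methods optimise exposure, two-sided welfare or envy for given preferences [3, 4, 14, 16, 17]. The scalable methods fiADMM [20] and exADMM [21] have convergence guarantees for their surrogate objective, but no comparison with the best fair ranking.

Several studies address allocations based on estimates. Kroer et al. [12] solve a smaller market obtained by low-rank approximation and clustering. Our algorithm follows their design. Their bounds depend on row-wise approximation errors, which need not be small under sparse feedback, even at rank two. Recent work learns matchings under low-rank assumptions [6, 19], and Keriven [11] estimates entropy-regularised transport from random graphs. To our knowledge, neither the exact regret nor a criterion for learnability was known for general preference models.

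Our proofs use several established ideas:

- The grouping step is a spectral form of weak regularity [7].
- Lemma 2 combines cylinder regularity [5] with Ramsey and compactness arguments of the kind used in property testing [1].
- Induced matchings are a known obstacle to sparsifying matching problems [8].
- Theorem 3 uses spectral–nuclear norm duality, as Xi et al. [22] do for off-policy evaluation.

## 3 Proposed Method

### 3.1 Problem Setting

A *preference model* $\mathcal S$ is a nonempty class of matrices with entries in $[0,1]$, closed under deleting, repeating and permuting rows and columns. Examples are all matrices of rank at most $d$, and all matrices $(s(x_i,y_j))$ generated by a family of score functions $s$.

A *policy* gives each user a distribution over lists of $K$ distinct items. The positions have examination weights $w_1,\dots,w_K\ge0$, normalised to sum to one. We represent a policy by the row-stochastic matrix
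$$X_{ij}=\sum_\ell w_\ell\Pr(\text{user $i$ sees item $j$ at position }\ell).$$
Items already consumed give no utility. User utility, item exposure and ranking quality are
$$u_i(X)=\sum_jX_{ij}S_{ij}(1-R_{ij}),\qquad e_j(X)=\frac mn\sum_iX_{ij},\qquad Q(X)=\frac1n\sum_iu_i(X).$$
The *envy* of user $i$ is $\max_{i'}\sum_jX_{i'j}S_{ij}(1-R_{ij})-u_i(X)$.

The mean exposure is one. For $C\ge1$, a policy is *$C$-fair* if
$$\frac1m\sum_je_j(X)^2\le C.$$
This is the second moment penalised by fiADMM, with actual exposure in place of the average score. The case $C=1$ means exactly equal exposure. The minimax regret is
$$\mathrm{Reg}=\inf_{\widehat X}\ \sup_{S\in\mathcal S\cap[0,1]^{n\times m}}\ \mathbb E\Big[\max_{X\ C\text{-fair}}Q(X)-Q(\widehat X)\Big].$$
The infimum ranges over all learners that map $R$ to a $C$-fair policy. They may know $\mathcal S$, $p$ and $w$.

We also consider two-sided welfare $W(X)=F(u(X))+G(e(X))$. Both $F$ and $G$ are continuous, symmetric and concave. In addition, $F$ is nondecreasing and $|F(u)-F(u')|\le\|u-u'\|_1/n$. This covers quality minus a multiple of the Gini index of exposure. After scaling, it also covers the Lipschitz members of the additive welfare family used to obtain Lorenz-efficient rankings [3].

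**Definition (niche gap).** A triple $(z;c^1,c^2)$ with $z\in[0,1]$ and $c^1,c^2\in[0,1]^2$ is a *niche* of $\mathcal S$ if the following holds. For every $t$, every $\eta>0$ and every colouring $\chi(a,b)\in\{1,2\}$ of the pairs $1\le a<b\le t$, some $t\times t$ matrix $S\in\mathcal S$ satisfies
$$|S_{aa}-z|\le\eta\quad\text{for all }a,\qquad\|(S_{ab},S_{ba})-c^{\chi(a,b)}\|_\infty\le\eta\quad\text{for all }a<b.$$
The *gap* of the triple is
$$z-\min_{0\le\kappa\le1}\|\kappa c^1+(1-\kappa)c^2\|_\infty.$$
The *niche gap* $\Gamma$ is the supremum of the gaps of all niches. We write $\gamma$ for the supremum over niches with $c^1=c^2$.

Here, $z$ is a user's preference for her own niche item, while $c^1$ and $c^2$ describe the background. Constant matrices show that $0\le\gamma\le\Gamma\le1$.

### 3.2 Algorithm

Our method, *fair grouped ALS* (fgALS), has a resolution $h\le1/2$ with $1/h$ an integer. Set
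$$D=h^{-4},\qquad q=h^{-2}(6D/h^2)^{2D},$$
and assume $m\ge qK$.

#### 3.2.1 Grouping of Items

Compute $V$ as in Section 2.1, and let $v_j$ be row $j$ of $\sqrt m\,V$. Items with $\|v_j\|_2>\sqrt{2D}/h$ form one *outlier cell*. Assign all other items to cells by rounding their coordinates down to multiples of $h/\sqrt{2D}$. There are at most $h^2q$ cells, and each non-outlier cell has diameter at most $h$.

Sort the items by cell and cut the sorted list into $q$ consecutive *groups* whose sizes differ by at most one. Each size lies in $[m/2q,\,2m/q]$. Let $g(j)$ be the group of item $j$, and let $\Pi$ be the orthogonal projection that averages within groups.

#### 3.2.2 Fold-in of Users

Let $\widehat M_{ig}$ be the mean of $A_{ij}$ over $j\in g$, clipped to $[0,1]$ and rounded down to a multiple of $h$. Users with equal rows of $\widehat M$ form a *type*. There are at most $(1+1/h)^q$ types.

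#### 3.2.3 Allocation of Exposure

A row-stochastic matrix $y\in\mathbb R^{n\times q}$ defines a policy $Y$. User $i$ draws a group from $y_i$ and receives a uniformly random list from that group. Thus $Y_{ij}=y_{ig(j)}/|g(j)|$ **for every $w$**. Put $\hat u_i(y)=\sum_gy_{ig}\widehat M_{ig}$. We choose $y$, constant on types, in one of two modes.

In *welfare mode*, we maximise $F(\hat u(y))+G(e(Y))$ subject to $C$-fairness.

In *market mode*, we use the equilibrium theorem of Hylland and Zeckhauser [18]. It gives prices $\rho_g\ge0$ and a matrix $y$ with $\sum_iy_{ig}=n|g|/m$, such that each $y_i$ maximises $\hat u_i$ among distributions of cost at most one. Fractional supplies are handled by taking $m$ copies of each user. Averaging over copies and types preserves the equilibrium.

We may assume $\min_g\rho_g=0$. If the minimum is below one, replace $\rho$ by $(\rho-\rho_{\min})/(1-\rho_{\min})$. Otherwise all prices equal one, and we replace them by zero. Neither operation changes the budget set.

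**Algorithm 1: Fair grouped ALS**

```
Require: feedback R, density p, resolution h
1: A ← trimmed R/p
2: V ← O(log(n+m)) epochs of ALS on A      // parallel over users and items
3: group the items by their rows of V
4: for each user, estimate the q group means          // parallel over users
5: solve the welfare or market problem on types       // size depends on h only
6: for each user, draw a group and then a list        // parallel over users
```

### 3.3 Complexity Analysis

Lines 1–4 take
$$O\big((\mathrm{nz}(R)D+(n+m)D^2)\log(n+m)+nq\big)$$
arithmetic operations. Serving a list takes $O(q+K)$. Line 5 has a bounded number of variables for fixed $h$. For quality, the Gini trade-off and market mode, it is a semialgebraic problem of bounded size, so its arithmetic cost is independent of $n$ and $m$. For other objectives, any additive optimisation error is simply added to the bound below.

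### 3.4 Regret Analysis

The algorithm need not estimate individual entries of $S$ accurately. Nevertheless, it competes with all fair policies, including those that select individual items.

**Theorem 1.** *There is a function $k_0(h)$ with the following property. Fix a model $\mathcal S$, $C\ge1$ and $\varepsilon\in(0,1)$, and let $h$ be sufficiently small. Suppose that $S\in\mathcal S$, $k\ge k_0(h)$, $p\le1/k_0(h)$ and $m\ge qK$. With probability at least $1-\varepsilon$, the output $Y$ satisfies the following for all $w$ simultaneously.*

*(a) In welfare mode, $Y$ is $C$-fair, and $W(Y)\ge W(X)-\Gamma-\varepsilon$ for every $C$-fair $X$.*

*(b) In market mode, all items have equal exposure and the mean envy is at most $\varepsilon$. No equal-exposure policy raises every user's utility by more than $\Gamma+\varepsilon$.*

*Proof.* Let $M_{ig}$ and $M^\circ_{ig}$ be the means over $j\in g$ of $S_{ij}$ and $S_{ij}(1-R_{ij})$, respectively. Define
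$$\Delta_i=\max_g\big(|\widehat M_{ig}-M_{ig}|+M_{ig}-M^\circ_{ig}\big).$$
Then $|\hat u_i(y)-u_i(Y)|\le\Delta_i$ for every $y$. We first bound the estimation errors.

**Lemma 1.** *For a suitable $k_0(h)$, with probability at least $1-3h$,*
$$\|S-S\Pi\|_{\rm n}=O(h)\qquad\text{and}\qquad\frac1n\sum_i\Delta_i\le3h.$$

The next lemma is the main structural step. Any distribution of good pairs, however sparse, yields a product distribution that is worse by little more than $\Gamma$.

**Lemma 2.** *For every $\eta>0$ there is $\delta=\delta(\mathcal S,\eta)>0$ such that the following holds. Let $S\in\mathcal S$, and let $\pi$ be a distribution on user–item pairs with $S_{ij}\ge z$ on its support. Then there are distributions $\mu$ on users and $\nu$ on items, each at most $1/\delta$ times the corresponding marginal of $\pi$, with*
$$\mu^\top S\nu\ge z-\Gamma-\eta.$$

Duality turns this into a comparison for individual users.

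**Lemma 3.** *Let $1/\eta$ be an integer, and suppose that $\|S-S\Pi\|_{\rm n}\le\delta^2\eta^{11}/\sqrt C$. For every $C$-fair $X$ there is a row-stochastic $y'$ that gives each group the same total exposure as $X$ and satisfies*
$$\frac1n\sum_i\Big(u_i(X)-\Gamma-\sum_gy'_{ig}M_{ig}\Big)_+\le7\eta.$$

Choose $\eta\le\varepsilon^2/104$. Take $h\le\eta$ small enough that Lemma 1 implies the hypothesis of Lemma 3. On the event of Lemma 1,
$$\frac1n\sum_i\big(u_i(X)-\Gamma-\hat u_i(y')\big)_+\le7\eta+3h.\tag{3}$$

We prove (a). Monotonicity and the Lipschitz condition give
$$F(\hat u(y'))\ge F(u(X))-\Gamma-7\eta-3h.$$
The exposure vector of $y'$ is $\Pi e(X)$, an average of permutations of $e(X)$. It is therefore $C$-fair and has no smaller value of $G$. Averaging $y'$ within types preserves exposure and, by symmetry and concavity, does not decrease $F(\hat u)$. The resulting matrix is feasible in line 5. Passing from estimated to true utilities loses at most $3h$. Hence $W(Y)\ge W(X)-\Gamma-7\eta-6h$.

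We next prove (b). Market clearing gives equal exposure. Every user can afford every other user's distribution, so the true envy of user $i$ is at most $2\Delta_i$. Its mean is at most $6h$.

Suppose that an equal-exposure policy $X$ improves every user by more than $\Gamma+\varepsilon$, and take $y'$ from Lemma 3. By (3),
$$\hat u_i(y')\ge\hat u_i(y)+\varepsilon-b_i$$
for some $b_i\ge0$ whose mean is at most $7\eta+6h\le\varepsilon^2/8$. At least a fraction $1-\varepsilon/4$ of the users therefore gain at least $\varepsilon/2$ in estimated utility.

For such a user, the cost $r_i=\rho^\top y'_i$ exceeds one. She can afford to mix $y'_i$, with weight $1/r_i$, and a free group. Thus $\hat u_i(y')\le r_i\hat u_i(y)$, which implies $r_i\ge1+\varepsilon/2$. The mean cost of $y'$ is then at least $(1-\varepsilon/4)(1+\varepsilon/2)>1$. However, $y'$ and $y$ have the same group totals, so their mean costs are equal and at most one. This is a contradiction. ∎

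The lemmas are proved in Appendix A. Since $k_0$ does not depend on the model, we can let $h\to0$ slowly as $k\to\infty$ and $p\to0$. This gives one algorithm with limiting regret at most $\Gamma$ for every model, in time $(\mathrm{nz}(R)+n+m)^{1+o(1)}$.

## 4 Optimality

Throughout this section, $K$, $w$ and $C$ are fixed. We take $n=n_0T$ and $m=m_0T$ for fixed integers $n_0\ge1$ and $m_0\ge K$, and let $T\to\infty$.

### 4.1 Minimax Regret

**Theorem 2.** *Suppose that $N/n\to\infty$ and $N=o(n^2)$.*

*(a) If $N=o(n^{3/2})$, then $\mathrm{Reg}\to\Gamma$ for every model.*

*(b) For every model, $\frac23\Gamma\le\liminf\mathrm{Reg}\le\limsup\mathrm{Reg}\le\Gamma$.*

*(c) There is a model for which, with $n=m$ and $K=C=1$, $\limsup\mathrm{Reg}<\Gamma$ whenever $N/(n^{3/2}\sqrt{\log n})\to\infty$.*

*Proof.* Theorem 1(a), with $W=Q$, gives $\limsup\mathrm{Reg}\le\Gamma$. For the converse, we hide a niche among the users and items.

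**Lemma 4.** *The gap of a niche $(z;c^1,c^2)$ is at most $\liminf\mathrm{Reg}$ if $p=o(T^{-1/2})$. When $c^1=c^2$, the condition $p\to0$ suffices.*

Taking suprema proves (a), and gives $\liminf\mathrm{Reg}\ge\gamma$ in (b). The following inequality completes (b).

**Lemma 5.** *Every model satisfies $\Gamma\le\frac32\gamma$.*

For (c), let users and items be labelled by vertices of an arbitrary tournament. A user labelled $x$ has preference $1$ for an item labelled $x$. Her preference for an item labelled $x'\ne x$ is $1/2$ if $x$ beats $x'$, and $0$ otherwise. The triple $(1;(\frac12,0),(0,\frac12))$ is a niche, so $\Gamma\ge3/4$. Part (c) now follows from the last lemma.

**Lemma 6.** *In the tournament model, under the conditions of (c), $\limsup\mathrm{Reg}<3/4$.* ∎

These lemmas are proved in Appendix B.

### 4.2 Learnable Models

Theorem 2 gives a dichotomy. If $\gamma=0$, a linear feedback budget suffices for every fixed accuracy. If $\gamma>0$, no subquadratic budget gives vanishing regret. The criterion is often easy to check.

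**Low rank.** Here $\Gamma=0$, without incoherence or an eigengap. Otherwise, taking a limit gives $t\times t$ matrices of rank at most $d$ with constant values $c_1$ above and $c_2$ below a diagonal $z>c_2$. Subtracting $c_2\mathbf1\mathbf1^\top$ gives an invertible triangular matrix. This is impossible for $t>d+1$.

**Lipschitz scores.** Uniformly Lipschitz score functions on a fixed compact latent space have $\Gamma=0$. Among sufficiently many users, two have almost identical rows, which excludes a positive gap.

**Binary preferences.** Here $\Gamma=0$ if the model's bipartite graphs have induced matchings of bounded size. Otherwise $\Gamma=1$.

**Necessity of the exposure constraint.** Let each user independently have one of two equally likely tastes. Each taste has preference one for its own $K$ items and zero for all others, so the rank is at most two. Under either taste, a user has no feedback with probability $(1-p)^K$. Any learner therefore has expected quality at most $1/2+pK$, whereas an unconstrained oracle obtains at least $1-p$. Against this oracle, the regret is at least $1/2-o(1)$ for every subquadratic budget. Thus the exposure constraint is what makes low-rank ranking learnable from sparse feedback.

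### 4.3 Sharp Rate for Low Rank

**Theorem 3.** *Let $\mathcal S$ consist of all matrices with entries in $[0,1]$ and rank at most $d$, where $d\ge2$. Let $C=1$ and $n\ge m$, and fix $k=pm\ge4$. For absolute constants $a_1,a_2>0$,*
$$a_1\min(1,d/\sqrt k)\le\liminf\mathrm{Reg}\le\limsup\mathrm{Reg}\le a_2\min(1,d/\sqrt k).$$
*The upper bound is attained by fgALS with $D=d$ and $h=1/\lceil\sqrt k\rceil$, using $AVV^\top$ instead of $A$ in the fold-in step.*

The proof is in Appendix C.

## 5 Conclusion

We determined the loss that sparse feedback imposes on exposure-fair recommendation. It is the niche gap of the preference model, and an almost linear-time MF method attains it. In the limit, additional computation cannot lower the worst-case loss, and additional feedback cannot do so before its size reaches order $n^{3/2}$.

These results are theoretical, and we report no experiments. The number of groups is very large, and Lemma 2 gives no explicit rate for a general model. We also assume a uniform encounter probability and measure exposure in expectation over the served lists. Practical constants, popularity-dependent encounters, and the exact regret between $n^{3/2}$ and $n^2$ remain open.

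## A Proofs for Theorem 1

### A.1 Proof of Lemma 1

The mean of $\|v_j\|_2^2$ is at most $2D$, so there are at most $h^2m$ outliers. At most $h^2q$ groups meet more than one cell. Hence all but $3h^2m$ items belong to groups contained in a single non-outlier cell.

Let $J$ be the coordinate projection onto those items. It commutes with $\Pi$. The cell diameter gives $\|(I-\Pi)JV\|_F\le h$. Decompose
$$S(I-\Pi)=\big[S(I-J)+S(I-VV^\top)J+SVV^\top J\big](I-\Pi).$$
The first term has normalised norm at most $\sqrt3\,h$, and the third at most $h$. Therefore
$$\|S-S\Pi\|_{\rm n}\le3h+\|A-S\|_{\rm n}+\|A-AVV^\top\|_{\rm n}.\tag{4}$$
This inequality holds for any choice of $D$.

Assume (1). Since $\|S\|_F^2\le nm$ and $D=h^{-4}$, we have $\sigma_{D+1}(A)=O(h^2\sqrt{nm})$ for $k\ge h^{-4}$. By (2) and Markov's inequality, (4) is $O(h)$ except with probability $h$.

For each group $g$, (1) gives
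$$\big\|(A-S)\mathbf1_g/|g|\big\|_2^2=O(qn/k).$$
Summing over groups and applying Cauchy–Schwarz shows that the largest error in a user's group means is $O(q/\sqrt k)$ on average. This is at most $h$ for large $k_0$. Clipping does not increase the error, and rounding adds at most $h$.

Finally, $M_{ig}-M^\circ_{ig}\le(2q/m)\sum_jR_{ij}$. The mean of this bound over users has expectation at most $2qp\le h^2$, for large $k_0$. It is therefore at most $h$ except with probability $h$. The total failure probability is at most $1/k+2h\le3h$. ∎

### A.2 Proof of Lemma 2

Suppose that the lemma fails for some $\eta$. We construct a niche with gap at least $\Gamma+\eta$.

Fix an integer $t\ge2$ and put $L=(t+1)^2$. By Ramsey's theorem, choose $r$ such that every $2^L$-colouring of the pairs of $[r]$ has a monochromatic $t$-set. Put
$$\zeta=t^{-2}(Lt)^{-t^2},\qquad\delta=\frac1{t+1}\Big(\frac{\zeta^2}{8r^2}\Big)^{2r^2/\zeta^2}.$$
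Take a counterexample $(S,z,\pi)$ for this $\delta$.

Round all scores down to multiples of $1/t$. Condition $\pi$ on its most likely rounded score $z_t$, obtaining $\pi_0\le(t+1)\pi$. Note that $z_t\ge z-1/t$. Give each ordered pair $((i,j),(i',j'))$ the *colour* obtained by rounding $(S_{ij'},S_{i'j})$. There are at most $L$ colours.

**Step 1: regular distributions.** For distributions $\pi_1,\dots,\pi_r$, let $d_{ab}(c)$ be the probability of colour $c$ under $\pi_a\times\pi_b$. We find distributions such that, for all $a<b$, all $c$ and all sets $E,E'$ of user–item pairs,
$$\Big|\mathbb E_{\pi_a\times\pi_b}\big[(\mathbf1\{\text{colour}=c\}-d_{ab}(c))\,\mathbf1_{E\times E'}\big]\Big|\le\zeta.\tag{5}$$

Start with all $\pi_a=\pi_0$, and define $\Phi=\sum_{a<b}\sum_cd_{ab}(c)^2\in[0,r^2]$. Suppose that (5) fails. Independently condition $\pi_a$ on $E$ or its complement, and $\pi_b$ on $E'$ or its complement, choosing each set with its probability.

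Every colour density keeps its expectation, and the violating density has variance at least $\zeta^2$. Thus $\Phi$ increases by at least $\zeta^2$ in expectation. Among the four outcomes, those of probability below $\zeta^2/8r^2$ contribute at most $\zeta^2/2$. Some other outcome therefore increases $\Phi$ by at least $\zeta^2/2$. Select it and repeat.

The process stops after at most $2r^2/\zeta^2$ steps. Then (5) holds, and $\pi_a\le\pi/\delta$ for all $a$.

**Step 2: two background colours.** Since $(S,z,\pi)$ is a counterexample, both coordinates of the mean colour under $\pi_a\times\pi_b$ are below $z-\Gamma-\eta$. Let $P_{ab}$ be the set of colours with density at least $1/(Lt)$. The other colours have total probability at most $1/t$. Hence the convex hull of $P_{ab}$ contains a point of sup norm at most $z-\Gamma-\eta+1/t$.

Choose $t$ indices on which $P_{ab}$ is a constant set $P$, and renumber them in order. Move the point just found in the direction $(-1,-1)$ until it reaches the boundary of the convex hull of $P$. It now lies on a segment between two colours $c_t^1,c_t^2\in P$, possibly equal, and its sup norm has not increased. The triple $(z_t;c_t^1,c_t^2)$ therefore has gap at least $\Gamma+\eta-2/t$.

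**Step 3: all colourings occur.** Prescribe one of these two colours for each $a<b\le t$. Draw one user–item pair independently from each $\pi_a$. The probability of obtaining all prescribed colours is the expectation of a product of $\binom t2$ indicators.

Replace these indicators by their densities, one at a time. When replacing the indicator for $(a,b)$, fix all other draws. The remaining factors form a constant in $[0,1]$ times the indicator of a product set in draws $a$ and $b$. By (5), each replacement costs at most $\zeta$. The probability is thus at least
$$(Lt)^{-\binom t2}-\tbinom t2\zeta>0.$$
By closure of $\mathcal S$, every colouring of size $t$ is realised in $\mathcal S$ to accuracy $1/t$, with diagonal within $1/t$ of $z_t$. The same holds for every smaller size.

Finally, take a convergent subsequence of $(z_t;c_t^1,c_t^2)$ as $t\to\infty$. Its limit is a niche. The gap is continuous in the triple, so this niche has gap at least $\Gamma+\eta$, a contradiction. ∎

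### A.3 Proof of Lemma 3

Put $\pi=X/n$. Let $\mathcal Y$ be the polytope of row-stochastic matrices with the required group totals. By the minimax theorem, it suffices to show for every $\lambda\in[0,1]^n$ that
$$\frac1n\sum_i\lambda_i(u_i(X)-\Gamma)-\max_{y'\in\mathcal Y}\frac1n\sum_{i,g}\lambda_iy'_{ig}M_{ig}\le7\eta.$$

By transportation duality, the maximum equals $\mathbb E_\pi[\alpha_i+\beta_{g(j)}]$ for some $\alpha,\beta$ with
$$\alpha_i+\beta_g\ge\lambda_iM_{ig}\qquad\text{for all }i,g.$$
We may take all these variables in $[0,1]$. To do so, replace $\beta_g$ by $\max_i(\lambda_iM_{ig}-\alpha_i)$ and shift $\alpha,\beta$ oppositely so that $\min_g\beta_g=0$. Then replace $\alpha_i$ by $\max_g(\lambda_iM_{ig}-\beta_g)$.

Since $u_i(X)\le\sum_jX_{ij}S_{ij}$, it remains to show that $\mathbb E_\pi f\le7\eta$, where
$$f(i,j)=\lambda_i(S_{ij}-\Gamma)-\alpha_i-\beta_{g(j)}\le1.$$
Partition $[0,1]$ into intervals of length $\eta$. Classify the pairs by the intervals containing $\lambda_i$, $\alpha_i$, $\beta_{g(j)}$ and $S_{ij}$. There are $\eta^{-4}$ classes. Those of mass below $\eta^5$ contribute at most $\eta$ in total.

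Consider any other class, and let $z$ be the lower end of its score interval. Apply Lemma 2 to $\pi$ conditioned on this class. We obtain
$$\mu_i\le\frac1{\delta\eta^5n},\qquad\nu_j\le\frac{e_j(X)}{\delta\eta^5m}.$$
By $C$-fairness and the hypothesis of the lemma,
$$|\mu^\top(S-S\Pi)\nu|\le\frac{\sqrt C}{\delta^2\eta^{10}}\|S-S\Pi\|_{\rm n}\le\eta.$$
Thus $\mu^\top S\Pi\nu\ge z-\Gamma-2\eta$. Some user $i'$ and some item $j'$, each occurring in a pair of the class, must satisfy $M_{i'g(j')}\ge z-\Gamma-2\eta$. For every pair $(i,j)$ in the class,
$$\lambda_i(S_{ij}-\Gamma)\le\lambda_{i'}(z-\Gamma)+2\eta\le\alpha_{i'}+\beta_{g(j')}+4\eta\le\alpha_i+\beta_{g(j)}+6\eta.$$
Hence $f\le6\eta$ on these classes, and $\mathbb E_\pi f\le7\eta$. ∎

## B Proofs for Theorem 2

### B.1 Proof of Lemma 4

A randomised learner can be replaced by its mean output, so we consider deterministic learners. For fixed $T$, a learner's expected regret is continuous in $S$. We may therefore use limits of matrices in $\mathcal S$, in which the niche is realised exactly.

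Let $\bar c=\kappa c^1+(1-\kappa)c^2$ attain the minimum in the gap, and put $\theta=\|\bar c\|_\infty$. Fix an integer $B$.

**The instance.** Split the labels $1,\dots,T$ into consecutive blocks with sizes between $B$ and $2B$. Split the users and items into corresponding blocks. Within each block, assign labels uniformly at random so that each label has $n_0$ users and $m_0$ items.

Colour each pair of distinct labels independently, using colour $1$ with probability $\kappa$. Let $S$ be the resulting niche matrix, with rows and columns repeated according to the labels. An oracle can serve each user a uniform list of items with her own label. This gives equal exposure and expected quality at least $z-p$.

**What the feedback reveals.** Generate $R_{ij}=\Omega_{ij}Z_{ij}$, where $Z_{ij}\sim\mathrm{Bernoulli}(S_{ij})$ and the *encounters* $\Omega_{ij}\sim\mathrm{Bernoulli}(p)$ are independent of everything else. An encounter joins the blocks of its user and item, regardless of direction.

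Call a block *bad* if an encounter joins it to itself. When $c^1\ne c^2$, also call it bad if two encounters join it to the same other block. A block is bad with probability $O(p)$ when $c^1=c^2$, and $O(p+Tp^2)$ otherwise. The constants depend only on $B,n_0,m_0$. Under our assumptions this probability is $o(1)$.

Let $\mathcal H$ consist of $\Omega$, $R$ and the labels in bad blocks. Given $\mathcal H$, the label assignments in good blocks remain independent and uniform. To see this, condition on $\Omega$ and all labels. If $c^1\ne c^2$, an encounter touching a good block uses a label pair that no other encounter uses. Its feedback is therefore an independent Bernoulli variable. Its mean is the coordinate of $\bar c$ determined by the order of the two blocks. The same conclusion is immediate if $c^1=c^2$. Thus the likelihood of $R$ does not depend on the labels in good blocks.

**The learner's quality.** Let $i$ and $j$ lie in good blocks, with $\Omega_{ij}=0$. Given $\mathcal H$ and all labels, the mean of $S_{ij}$ is at most $\theta$, with two possible exceptions:

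- The labels of $i$ and $j$ are equal.
- We have $c^1\ne c^2$, and an encounter uses the same unordered label pair.

The first exception requires a common block. The second requires distinct blocks, which are joined by at most one encounter, necessarily different from $(i,j)$. In either case, two specified distinct members of a good block must share a label. This has conditional probability at most $1/B$. Consequently,
$$\mathbb E[S_{ij}\mid\mathcal H]\le\theta+1/B.$$

All other pairs contribute $o(1)$ to the expected quality. Users in bad blocks form an $o(1)$ fraction in expectation. If a fraction $b$ of the items lies in bad blocks, $C$-fairness bounds their exposure share by $\sqrt{Cb}$. Pairs with $R_{ij}=1$ give no utility. Finally, $\Pr(\Omega_{ij}=1\mid S,R)\le p$ whenever $R_{ij}=0$.

The learner's policy is determined by $\mathcal H$, so its expected quality is at most $\theta+1/B+o(1)$. Letting $T\to\infty$ and then $B\to\infty$ gives $\liminf\mathrm{Reg}\ge z-\theta$. ∎

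### B.2 Proof of Lemma 5

Let $(z;c^1,c^2)$ be a niche. Constant colourings show that $\|c^\ell\|_\infty\ge z-\gamma$ for $\ell=1,2$.

Now take a realisation of size $2t$, and retain its first $t$ rows and last $t$ columns. Their entries involve distinct label pairs. Each can therefore be prescribed to approximate either $c^1_1$ or $c^2_1$. Put the larger value on the diagonal and the smaller elsewhere. This shows that $|c^1_1-c^2_1|\le\gamma$. Retaining the last $t$ rows and first $t$ columns gives the same bound for the second coordinate.

Every point between $c^1$ and $c^2$ is thus within $\gamma/2$ of an endpoint in sup norm. Its norm is at least $z-3\gamma/2$. ∎

### B.3 Proof of Lemma 6

Here $p\to0$ and $p^2n/\log n\to\infty$. Write $\langle B,B'\rangle=n^{-2}\sum_{ij}B_{ij}B'_{ij}$, and let $S^\circ_{ij}=S_{ij}(1-R_{ij})$. Denote the mean entry of $B$ by $\bar B$. Let $\widetilde B$ be $B$ minus its row means and column means, plus $\bar B$.

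**Uniform estimates.** Assign each interaction uniformly at random to one of three matrices. Multiply them by $3/p$ to obtain $A^1,A^2,A^3$, each with mean $S$.

Let $\mathcal G$ be the group of permutations of entries generated by row permutations, column permutations and transposition. For $\phi\in\mathcal G$, let $f(\phi)$ be $n^{-2}$ times the sum of $S_{ij}^2$ over entries fixed by $\phi$. With probability $1-o(1)$, uniformly over $\phi\in\mathcal G$ and $B\in\{A^2,S^\circ\}$,
$$\langle A^1\circ\phi,B\rangle=\langle S\circ\phi,S\rangle-f(\phi)+o(1).\tag{6}$$

Indeed, fixed entries contribute zero on the left. Colouring the cycles of $\phi$ splits the other terms into three families of independent variables. Each term is at most $9/p^2$ and has mean at most one. Its mean differs from the corresponding term on the right by at most $p$. Bernstein's inequality bounds the probability of a fixed deviation by $e^{-\Omega(p^2n^2)}$. As in graph alignment [15], we take a union bound over the $e^{O(n\log n)}$ permutations.

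All row and column means of $A^1$, $A^2$ and $S^\circ$ are also within $o(1)$ of those of $S$ with probability $1-o(1)$. On these events,
$$X^\phi=\frac1n\Big(\mathbf1\mathbf1^\top+\frac13\widetilde{A^1\circ\phi}\Big)$$
is doubly stochastic, and (6) gives
$$Q(X^\phi)=\bar S+\tfrac13\big(\langle\widetilde{S\circ\phi},S\rangle-f(\phi)\big)+o(1).\tag{7}$$
The observable quantity $\langle nX^\phi,A^2\rangle$ satisfies the same formula.

**The learner.** For a bijection $\tau$ from users to items, define $r_\tau(i,j)=(\tau^{-1}(j),\tau(i))$. The learner forms three candidates:

1. The uniform policy.
2. A bijection $\hat\tau$ minimising $\langle A^1\circ r_\tau,A^2\rangle$.
3. A policy $X^\phi$ maximising $\langle nX^\phi,A^2\rangle$, omitted if it has a negative entry.

It returns the candidate maximising $\langle nX,A^3\rangle$. Given $A^1,A^2$, this score and $Q(X)$ have means differing by $O(p)$ and variances $O(1/(pn))$. The selection therefore loses only $o(1)$ in expectation.

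**The regret.** Suppose that the learner's regret is at least $3/4-o(1)$ along some sequence of instances. Choose a bijection $\sigma$ maximising the fraction $\alpha$ of users with $S_{i\sigma(i)}=1$. By Birkhoff's theorem, the oracle's quality is at most $(1+\alpha)/2$.

For two such users, $S_{i\sigma(i')}+S_{i'\sigma(i)}=1/2$ unless both entries equal one. If $\xi$ is the fraction of entries equal to one, then $\bar S\ge\alpha^2/4+3\xi/4$. The uniform candidate has regret at most
$$\tfrac34-\tfrac14(1-\alpha)^2-\tfrac34\xi+o(1).$$
Hence $\alpha\to1$ and $\xi\to0$. Apart from $o(n^2)$ entries, $S$ is now half the adjacency matrix of a tournament, with columns indexed through $\sigma$. In particular, $\bar S\to1/4$ and $\langle S\circ r_\sigma,S\rangle\to0$.

Each $r_\tau$ fixes only $n$ entries. By (6), $\langle S\circ r_{\hat\tau},S\rangle\to0$ as well. Since asymptotically half the entries equal $1/2$, both $S\circ r_\sigma$ and $S\circ r_{\hat\tau}$ agree with $1/2-S$ outside $o(n^2)$ entries. For $\phi=r_\sigma r_{\hat\tau}$, the matrices $S\circ\phi$ and $S$ therefore agree outside $o(n^2)$ entries.

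Let $H=\{i:\hat\tau(i)=\sigma(i)\}$. If $|H|\ge n/3$, the second candidate has quality at least $1/3-o(1)$, because only $o(n)$ pairs of $\sigma$ are consumed with probability $1-o(1)$.

Otherwise, the fixed entries of $\phi$ form $H\times\sigma(H)$, so
$$f(\phi)=|H|^2/(8n^2)+o(1)\le1/72+o(1).$$
Any $\ell$ vertices of a tournament have total out-degree at least $\binom\ell2$. Its out-degrees are therefore majorised by $0,1,\dots,n-1$. It follows that the row means of $S$ have variance at most $1/48+o(1)$, and likewise for the column means. The entries have variance $1/16+o(1)$, so $\langle\widetilde S,S\rangle\ge1/48-o(1)$. By (7), the third candidate has quality at least
$$\tfrac14+\tfrac13\big(\tfrac1{48}-\tfrac1{72}\big)-o(1).$$

In both cases the regret is at most $3/4-1/432+o(1)$, a contradiction. ∎

## C Proof of Theorem 3

**Upper bound.** Put $E=S-AVV^\top\Pi$, which has rank at most $3d$. We have $\sigma_{d+1}(A)\le\|A-S\|_2$. Thus (2) and (4) give $\mathbb E\|E\|_{\rm n}=O(k^{-1/2})$ conditionally on (1).

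An equal-exposure policy $X$ has row sums $1$ and column sums $n/m$. Any change of signs of its entries therefore has spectral norm at most $\sqrt{n/m}$. By duality with the nuclear norm,
$$\frac1n\sum_{ij}X_{ij}|E_{ij}|\le\frac1n\sqrt{\frac nm}\,\|E\|_*\le3d\|E\|_{\rm n}.$$
Clipping does not increase entrywise errors. Hence, uniformly over such $X$,
$$\Big|\frac1n\sum_{ij}X_{ij}\big(S_{ij}-\widehat M_{ig(j)}\big)\Big|\le3d\|E\|_{\rm n}+h.$$

Averaging within groups and types preserves the estimated quality. The algorithm therefore maximises it among all equal-exposure policies. Consumed items cost the algorithm at most $2qp=o(1)$ in expectation, and failure of (1) costs at most $1/k$. The limiting regret is $O(d/\sqrt k)$, and it is always at most one.

**Lower bound.** We use Assouad's hypercube method. Put $r=d-1$ and $\theta=\frac1{12}\min(1,r/\sqrt k)$, and let
$$S_{ij}=\tfrac12+\tfrac\theta r\,x_i^\top x'_j,\qquad x_i,x'_j\in\{-1,1\}^r.$$
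Spread the item vectors as evenly as possible over the cube, and draw the user vectors independently and uniformly. Both empirical distributions converge to the uniform distribution. An equal-exposure oracle can therefore put a $1-o(1)$ share of exposure on matching vectors. Its expected quality is $1/2+\theta-o(1)$.

Flipping one coordinate of $x_i$ changes each interaction probability by $2p\theta/r$. Since $S_{ij}\in[1/4,3/4]$, the Kullback–Leibler divergence between the two laws of row $i$ is at most $64k\theta^2/r^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over the other coordinates gives
$$\mathbb E\big|\mathbb E[x_{i\ell}\mid R]\big|\le\tfrac12\qquad\text{for every }\ell.$$
Thus $\mathbb E\max_j\mathbb E[S_{ij}\mid R]\le1/2+\theta/2$. Every learner has regret at least $\theta/2-o(1)$. ∎
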